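\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\gu}{\mathtt{gu}}
\newcommand{\SN}{\mathcal{G}_{\mathtt{SN}}}
\newcommand{\Voters}{\mathcal{N}}
\newcommand{\dvote}{d_{\mathtt{vote}}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\RB}[1]{B^{\rightarrow}_{#1}}
\newcommand{\LB}[1]{B^{\leftarrow}_{#1}}
\newcommand{\Out}{\mathtt{Out}}
\newcommand{\Inp}{\mathtt{In}}
\newcommand{\Tw}{\mathtt{Tw}}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Convergence of Iterative Delegations in Liquid Democracy is PSPACE-Complete on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may pass her vote to a neighbor in a social network, who may pass it on in turn. When voters have arbitrary linear preferences over who finally represents them, this defines a game. Escoffier, Gilbert and Pass-Lanneau proved that on a tree this game always has an equilibrium, and that optimal equilibria can be computed in polynomial time. We study whether voters who revise their delegations one at a time will reach an equilibrium themselves.

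We show that, already on a path, this process can carry out any polynomial-space computation. Deciding whether it converges under every order of play in which all voters keep getting turns is PSPACE-complete. This holds for better responses and for best responses, and whether we start with everybody voting or ask for convergence from every starting point. Drawing the order of play at random does not remove the difficulty. There are preferences on a path of $n$ voters for which uniformly random best responses, started with everybody voting, need $2^{\Omega(n)}$ steps with high probability. Moreover, it is PSPACE-hard to predict whether a given voter will end up voting under these random dynamics.
\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each voter choose between casting her ballot and entrusting it to somebody she knows. Entrusted ballots can be passed on, so that a voter is represented by the last person of a chain of delegations, her \emph{guru}. A voter controls only the first link of this chain. When somebody further along changes her mind, the voter may get a guru she dislikes. She then revises her own delegation, which may upset those who delegate to her.

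Escoffier, Gilbert and Pass-Lanneau \cite{EGP19} modeled this process as a game on a Social Network (SN). They found that equilibria are NP-hard to detect in general, but that trees behave well. Among connected SNs, trees are exactly those on which every preference profile has an equilibrium. On a tree, one can also optimize several criteria over the equilibria, or test whether a given voter is a guru in one of them, in polynomial time. Much less is known about the process itself. Best responses always converge on stars, while on a path of five voters a suitably chosen order of play makes them cycle \cite{EGP19}.

\paragraph{Aim of this paper.}
An LD platform does not assign delegations: the voters choose them. The positive results on trees therefore matter to the extent that the voters find an equilibrium on their own, and the first question asked in \cite{EGP19} is under which conditions they do. The five-voter cycle leaves room for two optimistic answers. There could be an efficiently checkable condition that characterizes the tree instances on which the process always converges. Alternatively, cycles could be an artifact of adversarial timing, and vanish quickly when voters act in a random order. We refute the first answer, unless $\mathrm{P}=\mathrm{PSPACE}$, and the second one unconditionally.

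\paragraph{Our results.}
All our results hold when the SN is a path and every voter ranks abstention last. They are worst-case results over unrestricted linear preferences. We first show that the two convergence problems defined in \cite{EGP19} are PSPACE-complete. In fact, it is PSPACE-hard to distinguish the following two situations:
\begin{itemize}
\item every better response dynamics converges, from every starting point, as long as each voter keeps getting turns;
\item best responses, played in a fixed round-robin order from the state where everybody votes, never converge.
\end{itemize}
We then consider best responses by uniformly random voters, again starting with everybody voting. They may need $2^{\Omega(n)}$ steps on a path of $n$ voters, and it is PSPACE-hard to predict who votes in the equilibrium that they reach. Thus it is easy to tell on a path whether a voter \emph{can} be a guru at equilibrium, and hard to tell whether she \emph{will} be one. A single construction yields all these results.

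\section{Related Work}

\textit{Do stable delegations exist?}
Bloembergen et al.\ \cite{BGL19} introduced delegation games in which voters trade accuracy against effort, and proved that equilibria exist in several cases. We use the ordinal model of \cite{EGP19}. On complete SNs, this model has equilibria for single-peaked, symmetrical and distance-based preferences \cite{EGP20}. Other delegation games are studied by Noel et al.\ \cite{NSV21} and by Brill et al.\ \cite{Brill26}. The latter use best responses to find equilibria experimentally.

\medskip
\textit{Do the agents reach them?}
On complete SNs, best responses converge for symmetrical and distance-based preferences, but may cycle for single-peaked ones \cite{EGP20}. For the related model of coalition formation on graphs, Fanelli et al.\ \cite{FGIM24} identify classes of preferences that ensure convergence on paths, stars and trees, and give cycles for other classes. In matching markets, Ackermann et al.\ \cite{AGMRV11} showed that random dynamics may take exponential time although stable matchings are easy to compute. Theorem~\ref{thm:random} is a result of the same kind. We know of no earlier lower bound for random delegation dynamics on trees, nor of any hardness result for their convergence.

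\medskip
\textit{How hard is it to decide convergence?}
PSPACE-completeness is known for interdomain routing \cite{FP08}, for asynchronous systems whose reaction functions are circuits \cite{JLSW17}, and for opinion diffusion on directed graphs \cite{CLPT20}. These reductions are free to choose the network or to program the reactions of the agents. It is also classical that a line of programmable automata can simulate a Turing machine. Here the network is a path, and a voter can only vote, delegate left or delegate right, according to one fixed ranking. Furthermore, a guru that spreads over a part of the path erases whatever was stored there.

We borrow three standard ideas: a counter that resets a machine, as used in reductions of this kind to handle arbitrary starting configurations; the encoding of a bit by two complementary bits; and the fact that ancestral lines cannot cross in one dimension, which is familiar from the voter model \cite{Lig85}.

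\section{Notations and Settings}

\subsection{Delegation functions and equilibria}

The voters $\Voters=\{1,\dots,n\}$ are the vertices of an undirected graph $\SN$. A \emph{delegation function} $d$ records whether each voter $i$ votes ($d(i)=i$), abstains ($d(i)=0$) or delegates to a neighbor $d(i)$. Following the delegations from $i$, we may arrive at somebody who votes. This person is the guru $\gu(i,d)$ of $i$. If we arrive at an abstention or a cycle, then $\gu(i,d)=0$. A \emph{preference profile} $P$ gives each voter a linear order $\succ_i$ on $\Voters\cup\{0\}$. An \emph{improving move} of $i$ is a change of $d(i)$ that makes $\gu(i,d)$ strictly better for $\succ_i$. An \emph{equilibrium} is a delegation function with no improving move.

We say that $i$ \emph{holds} her guru, and \emph{offers} it to each neighbor to whom she does not delegate. She \emph{accepts} another voter $j$ if $j\succ_i i$, and \emph{rejects} $j$ otherwise. A voter who starts to vote is said to be \emph{born}. On a path, a voter who votes is an obstacle: nobody on one side of her holds a guru on the other side. We will use this fact constantly.

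\subsection{Convergence problems investigated}

A \emph{token function} $T:\{1,2,\dots\}\to\Voters$ designates the voter who may move at each step. As in \cite{EGP19}, it must designate every voter infinitely often. In an \emph{Improved Response Dynamics} (IRD), voter $T(t)$ makes an improving move if she has one, and otherwise does nothing. In a \emph{Best Response Dynamics} (BRD), she makes a best one. A dynamics \emph{converges} if it is eventually constant. We write $\dvote$ for the delegation function in which everybody votes.

\medskip
\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{IR-CONV (resp.\ BR-CONV)}\\
\emph{INSTANCE:} A profile $P$ and a network $\SN$.\\
\emph{QUESTION:} Does every IRD (resp.\ BRD) starting from $\dvote$ converge?}}
\medskip

We also consider the \emph{all-starts} versions, which ask for convergence from every delegation function. In problem \textbf{PERM-CONV}, we are also given a permutation of the voters, and the question concerns only the BRD from $\dvote$ whose token function repeats this permutation.

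In the \emph{random BRD}, we start from $\dvote$, and the voters $T(1),T(2),\dots$ are independent and uniformly distributed.

\medskip
\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{PREDICT}\\
\emph{INSTANCE:} A profile $P$, a network $\SN$ and a voter $i$.\\
\emph{PROMISE:} One of the following events has probability at least $2/3$: the random BRD reaches an equilibrium in which $i$ votes; it reaches one in which $i$ does not vote.\\
\emph{QUESTION:} Is it the first event?}}
\medskip

In our instances best moves are unique, so that a BRD is determined by its starting point and its token function.

\subsection{Summary of results and outline of the paper}

Table~\ref{tab:results} compares our results with those of \cite{EGP19}. In Section~\ref{sec:construction}, we encode a simple kind of machine as a preference profile on a path. In Section~\ref{sec:steady}, we show that best responses execute the machine whenever the token function is regular enough. In Section~\ref{sec:sound}, we show that any dynamics that fails to converge must execute the machine forever, up to faults of one detectable kind. The theorems follow in Section~\ref{sec:hardness}.

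\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Question on a path & Answer & Reference\\
\hline
Existence of an equilibrium & Always & \cite{EGP19}\\
Is $i$ a guru in some equilibrium? & $O(n^3)$ & \cite{EGP19}\\
\hline
\textbf{IR-}, \textbf{BR-}, \textbf{PERM-CONV} & PSPACE-complete & Theorem~\ref{thm:conv}\\
Worst-case length of the random BRD & $2^{\Omega(n)}$ & Theorem~\ref{thm:random}\\
\textbf{PREDICT} & PSPACE-hard & Theorem~\ref{thm:predict}\\
\hline
\end{tabular}
\caption{Equilibria and dynamics on path SNs.}
\label{tab:results}
\end{table}

\section{Encoding a Machine on a Path}\label{sec:construction}

\subsection{Sweeping machines}

A \emph{sweeping machine} has a tape of $k$ binary cells, a finite set $Q$ of states and an initial state $q_0$. For each cell $j$ it has two maps
\[
\delta_j^{\rightarrow},\ \delta_j^{\leftarrow}:\ Q\times\{0,1\}\longrightarrow (Q\cup\{\halt\})\times\{0,1\}.
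\]
It alternates right sweeps, over cells $1,\dots,k$, and left sweeps, over cells $k,\dots,1$. Each sweep begins in state $q_0$. On entering a cell in state $q$, the machine reads a bit $b$ and applies the map of this cell and direction to obtain $(q',b')$. It writes $b'$, and continues in state $q'$ unless $q'=\halt$.

In a \emph{faulty execution}, which may start from any tape, the machine may at any time read $1$ in a cell that contains $0$. It never reads $0$ in a cell that contains $1$. The \emph{standard execution} has no faults and begins with a right sweep on the all-zero tape.

\begin{lemma}\label{lem:machine}
Let $\mathcal{L}$ be a language in PSPACE. Given a word $x$, one can construct in polynomial time sweeping machines $M_x$ and $M'_x$, whose numbers of states depend only on $\mathcal{L}$, such that:
\begin{itemize}
\item[(i)] if $x\in\mathcal{L}$, every faulty execution of $M_x$ is finite;
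\item[(ii)] if $x\notin\mathcal{L}$, the standard execution of $M_x$ is infinite;
\item[(iii)] the standard execution of $M'_x$ is finite, and it ends with a designated halting transition if and only if $x\in\mathcal{L}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a one-tape Turing machine that decides $\mathcal{L}$ in polynomial space and stops on its leftmost square. Encode its configurations on input $x$ by words of $m=\mathrm{poly}(|x|)$ bits, the first two of which signal acceptance and rejection. This can be done so that each bit of the next configuration is determined by its position and by the bits within a constant distance $\rho$. Final configurations stay unchanged.

We first ignore faults. The tape consists of a counter of $m+1$ bits, least significant bit first, followed by $m+\rho$ work cells. A right sweep decrements the counter modulo $2^{m+1}$. If the counter was zero, the sweep then writes the initial configuration, shifted by $\rho$ cells to the right. Otherwise it remembers the last $2\rho+1$ work bits read and writes the next configuration with the same shift, except that it halts on reading an acceptance bit equal to $1$. This is the designated transition. A left sweep undoes the shift.

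Every infinite execution resets the work cells at some time, and then simulates $2^{m+1}-1$ steps on $x$. So there is none if $x\in\mathcal{L}$. If $x\notin\mathcal{L}$, the execution from the zero tape begins with a reset and never halts. To obtain $M'_x$, halt on the rejection bit as well.

To obtain $M_x$, replace each cell by a pair, writing $01$ for $0$ and $10$ for $1$. The machine infers the value of a pair from the first of its bits that it reads, and halts if it reads $1$ in both cells. After one complete sweep every pair is $01$ or $10$, and from then on any fault makes the machine halt. This gives (i). The first right sweep on the zero tape infers the value $0$ from every pair, which gives (ii).
\end{proof}

\subsection{The social network}

Fix a sweeping machine $M$ and an integer $D\ge 2|Q|+2$. Put $\beta=620|Q|$ and $L=200D$. By adding idle cells, we may assume that $k\ge\beta$. We make no attempt to optimize constants.

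The path is a concatenation of \emph{modules}:
\[
\RB{0}\quad \LB{1}\,\RB{1}\quad \LB{2}\,\RB{2}\quad\cdots\quad \LB{k}\,\RB{k}\quad \LB{k+1}.
\]
The arrow points to the \emph{front} of the module, and the other direction is its \emph{back}. The two outer modules are \emph{reflectors} and the others are \emph{blocks}. The blocks $\LB{j}$ and $\RB{j}$ are \emph{twins} and represent cell $j$. The modules $\RB{j}$ and $\LB{j+1}$ \emph{face} each other. The words \emph{preceding} and \emph{next} will always refer to the cyclic order in which the modules operate:
\[
\RB{0},\ \RB{1},\ \dots,\ \RB{k},\ \LB{k+1},\ \LB{k},\ \dots,\ \LB{1}.
\]

A block contains the following voters, from back to front (see Figure~\ref{fig:modules}):
\begin{enumerate}
\item a \emph{first guard};
\item a \emph{store} $f(q,b)$ for each $(q,b)\in Q\times\{0,1\}$;
\item a \emph{relay};
\item a \emph{wire} of $16D$ voters;
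\item a \emph{second guard};
\item a \emph{receiver} $e(q,b)$ for each $(q,b)$, where $e(q,0)$ is behind $e(q,1)$;
\item a \emph{gate};
\item for each $q\in Q$, a \emph{fuse} of consecutive voters $a(q,1),\dots,a(q,3L+1)$.
\end{enumerate}
For $p\in\{0,1,2\}$, the voters $a(q,pL+1),\dots,a(q,pL+L)$ have \emph{phase} $p$. The last voter of a fuse has no phase. The stores of $\RB{j}$ and $\LB{j}$ represent the transitions of $\delta_j^{\rightarrow}$ and $\delta_j^{\leftarrow}$ respectively. If $(q,b)$ is mapped to $(q',b')$, we say that $f(q,b)$ \emph{writes} $b'$ and \emph{leads to} $q'$. A block has at most $\beta D$ voters, of whom at most $18D$ are outside the fuses.

A reflector contains, from back to front, an \emph{anchor}, a wire of $32\beta D$ voters, a relay, and a single fuse, for the state $q_0$.

\begin{figure}[ht]
\centering\small
\begin{tabular}{r|c|c|c|c|c|c|c|c|}
\cline{2-9}
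block & guard & stores & relay & wire & guard & receivers & gate & fuses\\
\cline{2-9}
\end{tabular}

\medskip
\begin{tabular}{r|c|c|c|c|}
\cline{2-5}
reflector & anchor & wire & relay & fuse\\
\cline{2-5}
\end{tabular}
\caption{The two kinds of modules, drawn with their front on the right.}
\label{fig:modules}
\end{figure}

Let $n'$ be the number of voters so far. Between the left anchor and her wire, we finally insert $8D(\lceil n'/D\rceil+1)$ \emph{ignition voters}. The rightmost of them is the \emph{spark}. In total, $n=\Theta(k|Q|D)$.

\subsection{The preference profile}

Everybody ranks $0$ last. The anchors reject all other voters, and the ignition voters accept only the left anchor. The remaining voters accept everybody, with the following exceptions:
\begin{itemize}
\item a receiver $e(q,b)$ rejects the voters of phase $b$ in the fuse $q$ of the preceding module, if there is such a fuse;
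\item a relay rejects the voters of phase $2$ in the preceding module;
\item a store $f(q,b)$ rejects the receiver $e(q,b)$ of her block;
\item a voter $a(q,1)$ rejects the stores of her block that lead to $q$ or, in a reflector, its anchor;
\item a voter $a(q,i+1)$ rejects her neighbor $a(q,i)$.
\end{itemize}
Note that each of these voters rejects people on only one side of her.

Each of them ranks the spark first. She ranks the other voters whom she accepts by classes, as in Table~\ref{tab:prefs}. Rankings within a class, and among rejected voters, are arbitrary. The classes are relative to her module:
\begin{itemize}
\item $\Out$ contains all the voters beyond its front end;
\item $\Tw$ contains the stores of its twin;
\item $\Inp$ contains the fuse voters of the preceding module;
\item $E$ and $F$ contain its own receivers and stores, and $F_b\subseteq F$ contains the stores that write $b$;
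\item $P_b$ contains the voters of phase $b$ in the facing module.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|}
\hline
Voter & Ranking of the accepted voters, after the spark\\
\hline
Wire of a block & $\Tw\succ\Out\succ F\succ\Inp\succ E\succ$ others\\
Gate & voters behind her not in $F$ $\succ P_1\succ F_1\succ P_0\succ F_0\succ$ others\\
Rest of a block & $\Tw\succ\Out\succ F\succ E\succ$ its relay $\succ$ others\\
\hline
Fuse of a reflector & its relay $\succ\Out\succ$ others\\
Its relay and wire & $\Out\succ$ its anchor $\succ$ others\\
\hline
\end{tabular}
\caption{The preferences of the voters.}
\label{tab:prefs}
\end{table}

We denote this instance by $I(M,D)$. It can be built in time polynomial in $k$, $|Q|$ and $D$.

\begin{example}[A fuse]
Suppose that $a(q,1)$ votes and that a long stretch of voters in front of her delegate towards her. Then $a(q,2)$ holds a guru whom she rejects, so she is born at her next turn. Now $a(q,3)$ is in the same position, and so on. The voters beyond the fuse do not move, but they hold gurus of phase $0$, then $1$, then $2$. The identity of these gurus tells them the state $q$.
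\end{example}

A cell is read as follows. A gate holding a store that writes $b$ lets the facing fuse through from phase $b$ on, so the receiver $e(q,b)$ is born. If the voters are slow, a $0$ may be taken for a $1$, which is why we allow faults. A more serious danger is that both readings take effect and start two computations. The relay prevents this: the store will be able to react to the receiver only with the help of the relay, who is not born until phases $0$ and $1$ are over.

\section{Steady Dynamics Execute the Machine}\label{sec:steady}

Number the voters from left to right. Let $v_1,\dots,v_D$ be consecutive voters, listed in either direction. Their \emph{delay} after step $t$ is the least $h$ such that $v_1,\dots,v_D$ is a subsequence of $T(t+1),\dots,T(t+h)$. We call $T$ \emph{steady up to $H$} if all such delays, for $0\le t\le H$, lie between $Dn/4$ and $2Dn$. We allow $H=\infty$.

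A \emph{tick} is $2Dn$ steps. Under a steady token function, any $D$ or fewer consecutive voters get the token in order within one tick. On the other hand, $8hD$ consecutive voters need at least $h$ ticks.

\begin{lemma}\label{lem:steady}
Repeating the permutation $1,3,5,\dots,2,4,6,\dots$ gives a token function that is steady forever. Independent uniform tokens are steady up to $H$ with probability at least $1-4n(H+1)e^{-D/4}$.
\end{lemma}

\begin{proof}
With the permutation, between $n/2-1$ and $n$ steps separate a turn of a voter from the next turn of a given neighbor. Hence every delay lies between $(D-1)(n/2-1)\ge Dn/4$ and $Dn$.

With random tokens, a delay is a sum of $D$ independent geometric variables of mean $n$. It exceeds $2Dn$ with probability $\Pr[\mathrm{Bin}(2Dn,1/n)<D]\le e^{-D/4}$, by the Chernoff bound. It is below $Dn/4$ with probability at most $(D/4)^D/D!\le(e/4)^D\le e^{-D/4}$. There are at most $2n(H+1)$ delays to consider.
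\end{proof}

A delegation function is \emph{right-ready} with tape $(b_1,\dots,b_k)$ if:
\begin{itemize}
\item the voters who vote are the two anchors and, in each block $\LB{j}$, one store that writes $b_j$;
\item in each block $\LB{j}$, the gate and the voters between her and this store delegate to the right;
\item everybody else delegates to the left.
\end{itemize}
\emph{Left-ready} functions are defined symmetrically, except that the ignition voters still delegate to the left. In the \emph{blank} function, the anchors vote and everybody else delegates to the left. We regard it as right-ready with the zero tape.

\begin{lemma}\label{lem:sweep}
Under a steady token function, a BRD from a right-ready function performs a right sweep of $M$ without faults in $O(n)$ ticks. That is, if the sweep does not halt, the BRD reaches a left-ready function with the resulting tape. If the sweep halts, the BRD reaches an equilibrium in which the store of the last transition votes, and no other store leading to $\halt$ does. The symmetric statement holds for left sweeps.
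\end{lemma}

\begin{proof}
Call \emph{border} an edge whose endpoints hold different gurus. A voter can improve only if she holds somebody whom she rejects or is an endpoint of a border. It suffices to follow these voters.

The initial borders lie just in front of the gates of the blocks $\LB{j}$, and next to the right anchor. The left endpoint of such a border holds a member of her class $\Out$, whom she prefers to what she is offered. The right endpoint can move only if she is a gate and is offered a member of $P_0\cup P_1$. So these borders stay in place until the steps below reach them.

The first move is the birth of the first fuse voter of $\RB{0}$, who holds her anchor. Suppose inductively that $a(q,1)$ has just been born in $\RB{j-1}$, and that nobody on her right has moved during the sweep.

\smallskip\noindent\emph{Step 1: the fuse burns.}
The voters $a(q,2),a(q,3),\dots$ are born in turn. Voting is their best move, because their front neighbor delegates to them. Call the latest of them the \emph{flame}. An earlier voter of the fuse may delegate to the front, but not to the back, where she is offered either nobody or somebody whom she rejects. The voter just behind $a(q,1)$ prefers the store or anchor that she holds to the voters of the fuse. So nothing disturbs the flame from behind. It needs at least $L/(8D)=25$ ticks to cross each phase.

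Assume for now that $j\le k$, and let $b=b_j$.

\smallskip\noindent\emph{Step 2: the cell is read.}
The gate of $\LB{j}$ prefers the flame to her store from the beginning of phase $b$, and not earlier. She switches to the flame. The voters behind her do the same one after the other, since they rank $\Out$ above $F$, and finally so does the store. This takes at most $18$ ticks. If the sweep began from the blank function, these voters already hold the flame.

Now all of $\RB{j}$ holds the flame. Within one tick, its receiver $e=e(q,b)$ is born. Within another, the receivers behind $e$ and the second guard have switched to $e$. All this happens in phase $b$, so that $e$ is meanwhile offered only voters whom she rejects. The new border then rests between the wire, whose voters rank $\Inp$ above $E$, and the second guard, who ranks $E$ above $\Inp$.

\smallskip\noindent\emph{Step 3: the relay turns the stores around.}
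Within one tick of the beginning of phase $2$, the relay of $\RB{j}$ is born. Within another, still in phase $2$, the stores and the first guard have switched to her. A border now rests between the first guards of the twins. Indeed, the guard of $\LB{j}$ prefers the flame to the relay and the receivers of $\RB{j}$, and the guard of $\RB{j}$ has the opposite preference.

\smallskip\noindent\emph{Step 4: the cell is written.}
From her birth on, the relay is held by the wire. The wire voters prefer $e$, and switch to $e$ from front to back. This takes at least two ticks, so Step~3 is complete when the relay herself switches to $e$. The store $f=f(q,b)$ then holds $e$, and is born. The voters in front of $f$ switch to $f$ one after the other, up to and including $e$. The gate and the fuses of $\RB{j}$ now hold $f$. If $f$ leads to a state $q'\in Q$, then $a(q',1)$ is born, which gives the induction hypothesis for $j+1$. If $f$ leads to $\halt$, nobody rejects her.

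\smallskip\noindent\emph{Step 5: the left sweep is prepared.}
From her birth on, $f$ also spreads to the left. She is the best available guru for the voters of $\LB{j}$, and then for the fuse voters of $\RB{j-1}$. This puts out the fuse of Step~1, which is no longer needed. If $j\ge2$, the spreading stops within $2\beta$ ticks, just in front of the gate of $\RB{j-1}$, who keeps her store. If $j=1$, it continues through the relay and the wire of $\RB{0}$, and stops within $34\beta$ ticks. The store $f$ keeps voting, so this step does not affect what happens on her right.

\smallskip
If the sweep halts, then nobody can move once the pending Steps~5 are complete, and we have the claimed equilibrium.

Otherwise we arrive at $j=k+1$. At the beginning of phase $2$, the relay of $\LB{k+1}$ is born, and her left neighbor switches to her within one more tick. Within $2\beta$ ticks of this birth, the relay has spread over the fuses of $\LB{k+1}$ and $\RB{k}$. Meanwhile her wire, which now holds her, switches to the right anchor voter by voter. This takes at least $4\beta$ ticks, after which the relay switches to the anchor too.

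At this moment, Step~5 is complete for every $j\ge2$. It is also complete for $j=1$, because $k$ fuses have burned through two phases each since it began, and $50k\ge34\beta$. The delegation function is therefore left-ready with the new tape. We have waited for $O(n)$ successive moves, each for at most one tick. In a left sweep, the ignition voters never move and only pass on the left anchor, so the same proof applies.
\end{proof}

\begin{proposition}\label{prop:steady}
Consider the BRD of $I(M,D)$ from $\dvote$, under a token function that is steady up to $H$.
\begin{itemize}
\item[(i)] If the standard execution of $M$ is infinite, or has more than $H$ sweeps, no equilibrium is reached up to step $H$.
\item[(ii)] If it halts in sweep $h$, and $H\ge ChDn^2$ for a suitable absolute constant $C$, then an equilibrium is reached. Among the stores leading to $\halt$, exactly the store of the last transition votes in it.
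\end{itemize}
\end{proposition}

\begin{proof}
The ignition voters keep voting until the left anchor spreads to them, which she does one voter at a time. So the spark votes for more than $\lceil n'/D\rceil$ ticks. She is the favorite of everybody between her and the right anchor. During this time, all these voters therefore come to delegate to the left, whatever they did before. When the spark switches to the left anchor, we obtain the blank function.

We now apply Lemma~\ref{lem:sweep} repeatedly. Its description of the first $H$ steps only uses delays after steps $t\le H$, and some voter has an improving move at each stage of this description until the machine has halted.
\end{proof}

\section{Dynamics That Do Not Converge}\label{sec:sound}

We now drop all assumptions on timing and on the starting point, and we allow arbitrary improving moves. This section is devoted to the following result.

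\begin{proposition}\label{prop:sound}
If some IRD of $I(M,D)$ does not converge, then $M$ has an infinite faulty execution.
\end{proposition}

In such an IRD, some delegation function occurs infinitely often. Choose two of its occurrences between which somebody moves and everybody gets the token. Repeating this segment in both directions gives a periodic IRD indexed by $\mathbb{Z}$, which we fix from now on.

No improving move creates an abstention or a cycle, and a voter who abstains or lies on a cycle moves at her next turn. Hence nobody ever holds $0$. Similarly, the anchors always vote and, by induction from the left, the ignition voters always hold the left anchor. Every other voter rejects people on only one side of her. Therefore:
\begin{itemize}
\item[(R1)] she is born only while holding somebody whom she rejects, the \emph{cause} of the birth;
\item[(R2)] she never switches to a neighbor who offers somebody whom she rejects.
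\end{itemize}
At a birth, nobody strictly between the newborn and the cause votes. By (R1), guards, gates and wire voters are never born. A \emph{life} of a voter is a maximal interval of time during which she votes.

\begin{lemma}\label{lem:between}
Suppose that $v$ is born with cause $x$, and that $x$ has voted without interruption since a moment when $v$ did not delegate towards $x$. Then somebody strictly between $v$ and $x$ has voted since that moment.
\end{lemma}

\begin{proof}
In the meantime, $v$ has switched towards $x$. The guru that she obtained was not $x$, by (R2). It was not beyond $x$, because $x$ was voting.
\end{proof}

\subsection{The ancestry of a birth}

Call a voter \emph{permanent} if she votes at all times. By periodicity, any other voter who ever votes is born in each period.

\begin{lemma}\label{lem:permanent}
In every module some fuse voter is born. Only the anchors are permanent.
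\end{lemma}

\begin{proof}
First, there is a birth. Otherwise the set of voters who vote is constant, and every move is a switch from one neighbor to the other. Neither neighbor then delegates to the mover, so she improves without affecting anybody else. This is impossible in a periodic dynamics.

Next we make two remarks. (a) If a birth has a permanent cause, then somebody strictly between the cause and the newborn is born at some time. This follows from Lemma~\ref{lem:between}, applied from the same birth one period earlier. (b) A permanent fuse voter is never a cause. Indeed, otherwise her successor in the fuse would hold her at some time. By (R2) and periodicity, this successor would hold her at all times, although voting would be an improving move.

Suppose that in some module neither the relay nor any receiver is ever born. Applying (a) to the frontmost store who is born shows that no store is born. Applying (a) to the rearmost fuse voter who is born then shows that no fuse voter is born. Thus a module with a birth has a birth of its relay or of a receiver. The cause of this birth is a fuse voter of the preceding module, who is herself born, by (b). Going around the cyclic order, we see that every module has a birth of a fuse voter, and a birth of its relay or of a receiver.

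In a block, the latter birth shows that nobody in the twin is permanent, because the twin lies between the newborn and the cause. In a reflector, it shows that the relay and the fuse voters are not permanent. Finally, by (b), the rearmost fuse voter of a reflector who is born has the anchor as her cause. So no voter of its wire is permanent.
\end{proof}

A birth of the first voter of a fuse is a \emph{launch}. The \emph{parent} of a birth is the most recent birth of its cause. There is one exception: the parent of a launch in a reflector is the most recent birth of the relay of this reflector. By Lemma~\ref{lem:permanent}, every birth has a parent. The ancestors of a launch pass through the modules in reverse cyclic order, forever. In a block they include a launch, a birth of a store and a birth of a receiver. In a reflector they include a launch and a birth of the relay.

\begin{lemma}\label{lem:merge}
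Any two launches have a common ancestor.
\end{lemma}

\begin{proof}
Let $t$ be a time before both launches. Let $X(t)$ be the newborn of the latest ancestor of the first launch that has occurred by time $t$, and define $Y(t)$ in the same way for the second launch. This ancestor is the most recent birth of $X(t)$. So it suffices to find a time when $X(t)=Y(t)$. Suppose that there is none.

The voter $Y(t)$ votes at time $t$, unless she is the relay of a reflector. These two relays are the leftmost and the rightmost voters who are ever born. When $X$ changes, it moves either to a neighbor, or from the cause of a birth to the newborn. In both cases, it jumps neither over somebody who votes nor over the relay of a reflector. Hence it does not jump over $Y$. Likewise $Y$ does not jump over $X$, and they cannot change at the same step, since only one voter moves.

So one of them, say $X$, is always to the left of the other. But $X$ is sometimes the relay of the right reflector, a contradiction.
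\end{proof}

\subsection{Computations do not branch}

By (R2), once $a(q,i+1)$ has stopped delegating to $a(q,i)$, she does not do so again in the same life of $a(q,i)$. Thus the descendants of a launch within its fuse, before the ancestry leaves this fuse, form a single sequence of births of $a(q,1),a(q,2),\dots$. We call this sequence a \emph{burn}, and its latest newborn at a given time its \emph{flame}. A voter beyond the front end of the module \emph{sees} the burn when she holds a voter who has a phase and whose current life began in this burn.

\begin{lemma}\label{lem:flame}
\begin{itemize}
\item[(i)] A voter who sees a burn at time $t$ holds its flame. At every moment between the launch and $t$, the current flame votes.
\item[(ii)] Between two times at which a burn is seen, its flame is the only fuse voter of its module who can be held beyond the front end.
\end{itemize}
\end{lemma}

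\begin{proof}
(i) If the voter holds $a(q,i)$, then $a(q,i+1)$ delegates to $a(q,i)$, so she has not been born in the current life of $a(q,i)$. Each earlier flame voted until her successor was born.

(ii) At the first of the two times, nobody in the module votes in front of the flame. As long as this holds, a birth there can only be caused by the flame, so the newborn becomes the flame. The property therefore persists. By (i), the voters behind the flame cannot be held in front of her.
\end{proof}

A burn is \emph{effective} if it is seen, at some time, by the first voter in front of its module who does not belong to a fuse. This voter is the gate of the facing block or the relay of the facing reflector. The \emph{predecessor} $\pi(r)$ of a burn $r$ is the burn of the preceding module that contains the latest ancestor of $r$ in that module. A predecessor is always effective. Lastly, a birth of a store is \emph{decisive} if the gate of her block holds her at some time in the ensuing life. The parent of a launch in a block is decisive.

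\begin{lemma}\label{lem:branch}
Let $r$ be a burn and let $B$ be the next module.
\begin{itemize}
\item[(i)] If $B$ is a block, at most one decisive birth in $B$ has its grandparent in $r$.
\item[(ii)] In all cases, at most one effective burn $r'$ satisfies $\pi(r')=r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that a receiver $e=e(q,b)$ is born at time $t_1$ with her parent in $r$, and that this birth has a child, namely a birth of $f=f(q,b)$ at time $t_f$. We claim that no receiver is born at a time $t_2>t_1$ with her parent in $r$.

Suppose otherwise. By Lemma~\ref{lem:flame}, between $t_1$ and $t_2$ the only fuse voter of the preceding module who can be held in $B$ is the flame of $r$. Her phase is at least $b$ and at most $1$. Hence neither the relay nor a receiver behind $e$ is born in $(t_1,t_2]$. The receiver born at $t_2$ is thus $e$ or lies in front of $e$. As $e$ votes from $t_1$ to $t_f$, we get $t_f<t_2$.

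At time $t_1$, all the voters of $B$ behind $e$ delegate to the back. By Lemma~\ref{lem:between}, somebody strictly between $f$ and $e$ is born between $t_1$ and $t_f$. She is not the relay or a receiver, so she is a store other than $f$, and her cause is a receiver other than $e$. But the receivers behind $e$ do not vote, and those in front of $e$ are cut off by $e$. This proves the claim.

Consequently, at most one birth of a receiver has its parent in $r$ and has children. These children are successive births of the same store. When the gate holds this store, the receiver, who lies between them, does not vote. So only the last child can be decisive.

(ii) Let $B$ be a block. By (i), it suffices to show that a store $f$ causes at most one launch in one life. Only one voter $v$ rejects $f$. After a first such launch, nobody strictly between $f$ and $v$ votes. The possible causes of these voters lie either strictly between $f$ and $v$, or behind $f$. Hence none of them is born while $f$ votes. By Lemma~\ref{lem:between}, there is no second launch.

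Now let $B$ be a reflector. The relay does not vote at a launch, and by Lemma~\ref{lem:between} she is born between any two launches. So distinct launches have distinct parents. Suppose that the relay is born at times $t_1<t_2$ with both parents in $r$, and that the first birth is the parent of the launch of $r'$. This launch occurs before $t_2$. Until $t_2$, the flame of $r$ votes, and separates the fuse of $B$ from the facing gate. At $t_2$, nobody in the fuse of $B$ votes, so by Lemma~\ref{lem:flame}(i) the burn $r'$ is never seen afterwards. Thus $r'$ is not effective, which proves (ii).
\end{proof}

\subsection{Reading off an execution}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Effective burns exist, by Lemma~\ref{lem:permanent}. If $r$ and $r'$ are two of them, Lemma~\ref{lem:merge} gives $\pi^h(r)=\pi^{h'}(r')$ for some $h$ and $h'$. By Lemma~\ref{lem:branch}, the map $\pi$ is injective on effective burns. So one of $r$ and $r'$ is an iterated predecessor of the other. By periodicity there is no last effective burn. Hence the effective burns form a single sequence $(r_m)_{m\in\mathbb{Z}}$ with $\pi(r_{m+1})=r_m$. They are launched in this order, and they visit the modules cyclically.

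Suppose that $r_m$ lies in a block. The parent of its launch is a birth of a store $f(q,b)$, where $q$ is the state of the fuse of $r_{m-1}$. This store leads to the state of the fuse of $r_m$. We interpret this as a transition of $M$ that reads $b$. Since the fuses of the reflectors have state $q_0$, we obtain an infinite sequence of sweeps. It remains to check that each bit read is at least the bit last written in the same cell.

By symmetry, let $r_m$ lie in the block $\RB{j}$, with a store that writes $b'$. Let $r_\ell$ be the first later burn of the sequence that lies in $\LB{j}$, and let it read $b$. Then $r_{\ell-1}$ lies in $\LB{j+1}$, the module facing $\RB{j}$. Consider three times $t_0<t_1<t_2$:
\begin{itemize}
\item $t_0$ is the time of the launch of $r_m$;
\item $t_1$ is the time of the birth of the receiver, or of the relay of the reflector, through which $r_{m+1}$ descends from $r_m$;
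\item $t_2$ is the time of the birth of the receiver through which $r_\ell$ descends from $r_{\ell-1}$.
\end{itemize}
The gate of $\RB{j}$ delegates to the left at $t_0$ and to the right at $t_2$. So she switches from left to right at some time $\tau$ in between. By Table~\ref{tab:prefs}, she then gives up a store of her block that writes some bit $c$, for a voter of $\LB{j+1}$ of some phase $p\ge c$. We show that $p\le b$ and $c=b'$.

From $t_0$ to $t_1$, the flame of $r_m$ separates the gate from $\LB{j+1}$. Thus $\tau>t_1$. At time $t_1$, no fuse voter of $\LB{j+1}$ votes. By Lemma~\ref{lem:flame}(i), the burn that the gate sees at $\tau$ was therefore launched between $t_1$ and $t_2$. It is effective, so it belongs to the sequence, and it must be $r_{\ell-1}$. Its flame has phase $p$ at $\tau$ and phase $b$ at $t_2$. Hence $p\le b$.

The life of the store given up at $\tau$ began with a decisive birth. The grandparent of this birth lies in an effective burn, say $r_{h-1}$. By Lemma~\ref{lem:branch}(i), the decisive birth is the parent of the launch of $r_h$. If $h>m$, it descends from $r_\ell$, so it occurs after $t_2$, which is impossible. If $h<m$, it precedes the birth of the receiver that is the grandparent of the launch of $r_m$. At that birth no store of $\RB{j}$ votes, so the life would have ended before $t_0$, which is also impossible. Thus $h=m$ and $c=b'$.

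We conclude that $b\ge p\ge c=b'$, as required.
\end{proof}

\section{Convergence on Paths: Hardness Results}\label{sec:hardness}

\begin{theorem}\label{thm:conv}
Problems \textbf{IR-CONV} and \textbf{BR-CONV}, their all-starts versions, and \textbf{PERM-CONV} are PSPACE-complete when the SN is a path. This holds even if every voter ranks abstention last.
\end{theorem}

\begin{proof}
Convergence fails if and only if one can reach a closed sequence of steps in which somebody moves and everybody gets the token. Such a sequence can be guessed step by step in polynomial space, keeping track of the position in the permutation in the case of \textbf{PERM-CONV}. As $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sav70}, all five problems are in PSPACE.

Let $\mathcal{L}$ be in PSPACE, and map $x$ to $I(M_x,D)$ with $D=2|Q|+2$. If $x\in\mathcal{L}$, then every IRD converges from every starting point, by Lemma~\ref{lem:machine}(i) and Proposition~\ref{prop:sound}. If $x\notin\mathcal{L}$, then the BRD from $\dvote$ with the permutation of Lemma~\ref{lem:steady} does not converge, by Lemma~\ref{lem:machine}(ii) and Proposition~\ref{prop:steady}(i). Since a BRD is an IRD, this is a reduction to each of the five problems.
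\end{proof}

We now turn to random tokens. The second part of the next theorem shows that slow convergence occurs even in instances where convergence is guaranteed.

\begin{theorem}\label{thm:random}
There is a constant $c>0$ such that each of the following holds for infinitely many $n$.
\begin{itemize}
\item[(i)] For some profile on the path of $n$ voters, with probability at least $1-2^{-cn}$, the random BRD reaches no equilibrium in its first $2^{cn}$ steps.
\item[(ii)] For some profile on the path of $n$ voters, every IRD converges from every starting point and yet, with probability at least $1-2^{-c\sqrt n}$, the random BRD takes more than $2^{c\sqrt n}$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a machine with one state that never halts, and let $D$ grow, so that $n=\Theta(D)$. By Lemma~\ref{lem:steady}, the tokens are steady up to $H=\lfloor e^{D/8}\rfloor$, except with probability $2^{-\Omega(n)}$. Proposition~\ref{prop:steady}(i) applies.

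(ii) Take a machine that increments a counter of $k/2$ bits in each right sweep, and halts when it overflows. Encode its bits by pairs, as in Lemma~\ref{lem:machine}. It has a constant number of states. All its faulty executions are finite, so every IRD converges by Proposition~\ref{prop:sound}. Its standard execution has at least $2^{k/2}$ sweeps. Take $D=k$, so that $n=\Theta(k^2)$, and argue as in (i) with $H=\lfloor e^{k/8}\rfloor<2^{k/2}$.
\end{proof}

\begin{theorem}\label{thm:predict}
Problem \textbf{PREDICT} is PSPACE-hard when the SN is a path, even if every voter ranks abstention last.
\end{theorem}

\begin{proof}
Map $x$ to $I(M'_x,D)$ with $D=20k$, and let $i$ be the store of the designated transition. Then $n=O(k^2)$. The standard execution of $M'_x$ is finite, so no two of its sweeps begin with the same tape and direction. It therefore has at most $2^{k+1}$ sweeps, and Proposition~\ref{prop:steady}(ii) applies with some $H=O(2^kk^5)$.

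By Lemma~\ref{lem:steady}, the tokens fail to be steady up to $H$ with probability $O(2^kk^7e^{-5k})$. After adding idle cells if necessary, this is less than $1/3$. When the tokens are steady, the random BRD reaches an equilibrium, and by Lemma~\ref{lem:machine}(iii) voter $i$ votes in it if and only if $x\in\mathcal{L}$.
\end{proof}

\section{Conclusion and Future Works}

On tree SNs, the equilibria of the delegation game are well behaved, but the process that is supposed to find them is not. Already on a path, its convergence is PSPACE-complete to decide. With random best responses, it may last exponentially long and its outcome is PSPACE-hard to predict. A platform that wants a guarantee of fast stabilization thus cannot obtain it by bounding the degree or the treewidth of the SN, or by activating voters uniformly at random.

Our profiles are designed for the purpose, and most voters in them accept almost everybody. A first direction for future work is to study paths on which each voter accepts a bounded number of gurus, or on which preferences are single-peaked along the path. A second one is to determine the complexity of convergence on trees of bounded diameter, which include the stars and are not covered by our construction.

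\begin{thebibliography}{99}

\bibitem{AGMRV11}
H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking.
Uncoordinated two-sided matching markets.
\emph{SIAM Journal on Computing}, 40(1):92--106, 2011.

\bibitem{BGL19}
D.~Bloembergen, D.~Grossi, and M.~Lackner.
On rational delegations in liquid democracy.
In \emph{AAAI}, 2019. arXiv:1802.08020.

\bibitem{Brill26}
M.~Brill, R.~Colley, A.-M. George, G.~Lisowski, G.~Papasotiropoulos, and U.~Schmidt-Kraepelin.
Cycles in liquid democracy: A game-theoretic justification.
arXiv:2607.12610, 2026.

\bibitem{CLPT20}
D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini.
Convergence of opinion diffusion is PSPACE-complete.
In \emph{AAAI}, 2020. arXiv:1912.09864.

\bibitem{EGP19}
B.~Escoffier, H.~Gilbert, and A.~Pass-Lanneau.
The convergence of iterative delegations in liquid democracy in a social network.
In \emph{SAGT}, 2019. arXiv:1904.05775.

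\bibitem{EGP20}
B.~Escoffier, H.~Gilbert, and A.~Pass-Lanneau.
Iterative delegations in liquid democracy with restricted preferences.
In \emph{AAAI}, 2020. arXiv:1809.04362.

\bibitem{FP08}
A.~Fabrikant and C.~H. Papadimitriou.
The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond.
In \emph{SODA}, pages 844--853, 2008.

\bibitem{FGIM24}
A.~Fanelli, L.~Gourv\`es, A.~Igarashi, and L.~Moscardelli.
Individually stable dynamics in coalition formation over graphs.
In \emph{AAAI}, 2025. arXiv:2408.11488.

\bibitem{JLSW17}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright.
Dynamics at the boundary of game theory and distributed computing.
arXiv:1509.02955, 2015.

\bibitem{Lig85}
T.~M. Liggett.
\emph{Interacting Particle Systems}.
Springer, 1985.

\bibitem{NSV21}
J.~A. Noel, M.~Suzuki, and A.~Vetta.
Pirates in Wonderland: Liquid democracy has bicriteria guarantees.
arXiv:2105.05142, 2021.

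\bibitem{Sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\end{thebibliography}

\end{document}
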